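# Local Correction of Confidence Numbers in Rapidly Mixing Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Hasseln and Martignon proposed a global iteration that corrects inconsistent confidence numbers on a graph, and asked for a local learning rule. We give one for binary networks with $N$ vertices. It stores $M$ configurations and no weights. A vertex permutes its values among the configurations that agree on its neighbors, and occasionally a configuration is overwritten by an observation. The observations need not come from a Markov network.

Our hypotheses concern the networks whose clique marginals interpolate between the initial law and the observed law. If their local patterns have at least inverse polynomial probability and their Gibbs samplers have polynomial relaxation time, the rule approximates the maximum likelihood network in polynomial time, on any graph. If they are uniformly positive and strongly spatially mixing on a subset of $\mathbb Z^d$, then $M=\operatorname{polylog}N$ and $N\operatorname{polylog}N$ steps suffice. For data drawn from a network satisfying the respective hypothesis, the permutations also resample the data given its clique counts, within bounds of the same kind. On general graphs we prove a converse.

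KEYWORDS: Markov networks, confidence numbers, local learning, Gibbs sampler, relaxation time, strong spatial mixing.

## 0 INTRODUCTION

An expert system on a graph gives each vertex a table of confidence numbers, meant as its conditional law given its neighbors. Such tables are rarely the conditionals of one distribution. The Confidence Correcting Algorithm (CCA) of [12] starts from the stationary law $\nu$ of the sampler that uses these tables. It then repeatedly applies the sampler whose tables are read off the current law. Its authors conjectured that the outcome is the consistent law closest to $\nu$, and they posed the problem of finding a corresponding local learning rule. The CCA itself operates on vectors of length $2^N$.

We replace this vector by a population of $M$ binary configurations, and the update by a local permutation whose mean is exactly a CCA step. Observations of $\nu$ are fed in one at a time. We show that this rule approximates the Markov network closest to $\nu$ in relative entropy, under positivity and mixing conditions along a path of networks described in Section 2.

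- On any graph, polynomial bounds on the relaxation times and on the inverse probabilities of local patterns give polynomial time (Theorem 2).
- On lattices, uniform positivity and strong spatial mixing give nearly linear time with a polylogarithmic population (Theorem 3).
- These conditions hold automatically if the degrees are bounded and the confidence numbers are close enough to $1/2$ (Proposition 1).

The difficulty is that the permutations conserve the count of every clique. On a lattice there are order $N$ conserved quantities, far more than there are configurations in the population. We prove that a sample from a network nevertheless forgets everything except these counts. On a general graph, under the positivity condition, this happens in polynomial time and to exponential accuracy if and only if the Gibbs sampler has polynomial relaxation time (Theorem 1).

The permutations are composed of quadratic moves in the sense of Diaconis and Sturmfels [7]. Quadratic moves connect all tables with equal clique marginals only for chordal graphs [11], and they can fail even for marginals in the interior of the marginal cone [13]. Slow mixing of related walks is shown in [18]. A Gaussian version of our update is used in [16] for exact tests by the method of [2], which needs no mixing bound. The closest quantitative work is that of Caputo and Sinclair [4]; see also [1]. In [4] the interaction is given and weak, and the conserved quantities are single-site marginals. Here the interaction is unknown and is learned through the conservation laws. Gradient methods with explicit weights are already known to fit rapidly mixing models [9]. What is new is the analysis of a rule without weights, and the mixing theorems for growing nonchordal graphs.

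Section 1 introduces the update and determines its speed. Section 2 treats inconsistent data, and Section 3 treats lattices. A local limit lemma is proved in the appendix.

## 1 Updating in populations of Markov networks

### 1.1 The shuffle rule

Let $G$ be a graph on a set $\Lambda$ of $N$ vertices. Write $N_i$ for the neighbors of $i$, and $\bar N_i=N_i\cup\{i\}$. We identify $x\in\{0,1\}^\Lambda$ with its set of ones and put $\phi_C(x)=\prod_{i\in C}x_i$.

The Markov networks on $G$ are the laws $\mu\propto\exp\sum_C\theta_C\phi_C$, where $C$ runs over the nonempty cliques. For each strictly positive law $\nu$, exactly one network $\nu^*$ has the same clique marginals. It minimizes $D(\nu\Vert\mu)$ among networks [14].

Let $\beta=\beta(\mu)$ be the least probability of a pattern on a set $\bar N_i\cup\bar N_j$, with $i,j$ equal or adjacent. Every single-site conditional probability is at least $\beta$, and $2^{|\bar N_i|}\le1/\beta$.

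A **population** is an array $X$ with rows $X^1,\dots,X^M\in\{0,1\}^\Lambda$ and columns indexed by $\Lambda$. Its **counts** are $T_C=\sum_r\phi_C(X^r)$. If $\hat\nu$ is the empirical law of the rows, its **confidence numbers** are $\hat\nu(x_i\mid x_{N_i})$.

**Definition 1** *Group the rows by their pattern on $N_i$. A **swap** at $i$ exchanges the $i$-th entries of two rows in one group. A **shuffle** at $i$ permutes the $i$-th entries uniformly at random within every group.*

After a shuffle at $i$, the expected empirical law is
$$\hat\nu(x_{\Lambda\setminus i})\,\hat\nu(x_i\mid x_{N_i}).$$
Averaging over $i$ gives the CCA step of [12].

We also shuffle inside a nonempty set $B\subseteq\Lambda$. Let $\mathcal C_B$ consist of the sets $C$ that meet $B$ and satisfy $C\subseteq\bar N_i$ for all $i\in C\cap B$. It contains every clique meeting $B$, and $\mathcal C_\Lambda$ is the set of nonempty cliques.

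The **$B$-fiber** of $X$ consists of the populations with the same columns off $B$ and the same counts on $\mathcal C_B$. For $B=\Lambda$ we say **fiber**. Shuffles in $B$ preserve $B$-fibers, and $\mu^{\otimes M}$ is uniform on each of them for every network $\mu$.

Let $\tau_B$ be the largest inverse spectral gap of the random-scan Gibbs sampler on $B$ for $\mu(\cdot\mid y)$, over all configurations $y$ off $B$.

Throughout, $c=1/200$ and $K$ is a sufficiently large absolute constant. In Section 1 and the appendix, $Q\ge\max(2,|B|,1/\beta)$. Outside Section 3 and Proposition 1, implied constants are absolute and independent of $K$. Thus $Q^{O(1)}$ is below any required small power of $M$ when $M\ge Q^K$.

### 1.2 Two lemmas on counts

Consider a flip of $x_i$ from 0 to 1, where $i\in B$ and $x\cap N_i=\eta$. Give it the formal **type** $e_{i,\eta}$, and give the reverse flip the type $-e_{i,\eta}$. Types of successive flips are added. The change in $(\phi_C)_{C\in\mathcal C_B}$ is a linear function $\Phi$ of the type. A **square** is a closed walk that flips $i,j,i,j$, for adjacent $i,j\in B$.

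**Lemma 1** *(a) If $C\in\mathcal C_B$ and $i\in C\cap B$, the unit vector $1_C$ is a signed sum of at most $1/\beta$ distinct terms $\Phi e_{i,\eta}$.*

*(b) An integer combination $n$ of types with $\Phi n=0$ is a sum of the types of at most $\|n\|_1/\beta^2$ squares.*

PROOF: We use the Möbius inversion familiar from the Hammersley–Clifford theorem. For any set $C$ and $i\in C\cap B$, put
$$u_{i,C}=\sum_{\eta\subseteq C\setminus i}(-1)^{|C|-1-|\eta|}e_{i,\eta\cap N_i}.$$
This vanishes unless $C\subseteq\bar N_i$. Moreover $e_{i,\eta}=\sum_{i\in C\subseteq\eta\cup i}u_{i,C}$, and $\Phi u_{i,C}$ is $1_C$ if $C\in\mathcal C_B$ and zero otherwise. This proves (a).

Let $C\subseteq\bar N_i$ and let $j\ne i$ lie in $C\cap B$. Then $u_{i,C}-u_{j,C}$ is a signed sum of the types of the $i,j$ squares based at the subsets of $C\setminus\{i,j\}$. So, modulo at most $1/\beta$ squares, $u_{i,C}$ vanishes if $C\notin\mathcal C_B$, and otherwise equals a representative depending only on $C$. After this reduction, the coefficient of that representative in $n$ is $(\Phi n)_C=0$. $\square$

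Now fix a nonempty $\mathcal D\subseteq\mathcal C_B$, so that $D=|\mathcal D|\le Q^2$, and put $\phi=(\phi_C)_{C\in\mathcal D}$. Take $k\ge Q^{K/5}$ independent rows from $\mu$, with restrictions $y^r$ to $\Lambda\setminus B$. Put
$$S=\sum_r\phi(X^r),\qquad \Sigma=E\operatorname{Cov}(\phi\mid y^1).$$
The **deviations** of a pair $(y,s)$ are the entries of
$$z=s-\sum_rE[\phi\mid y^r],\qquad \sum_r\operatorname{Cov}(\phi\mid y^r)-k\Sigma,\qquad \sum_r\mu(\zeta\mid y^r)-k\mu(\zeta),$$
where $\zeta$ runs over the patterns on the sets $\bar N_i$, $i\in B$.

The pair is **typical** if all deviations are at most $k^{0.6}$ in modulus, and **strictly typical** if they are at most half of that. By Hoeffding's inequality, $(y,S)$ is strictly typical except with probability $e^{-k^{0.1}}$.

**Lemma 2** *The eigenvalues of $\Sigma$ lie between $Q^{-O(1)}$ and $Q^{O(1)}$. Let $(y,s)$ be typical, and let a subscript $s$ denote conditioning on $y$ and $S=s$.*

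*(a)* $\displaystyle\Pr(S=s\mid y)=\frac{1+O(k^{-0.1})}{\sqrt{(2\pi k)^D\det\Sigma}}\;e^{-z^T\Sigma^{-1}z/2k}.$

*(b) For any set $J$ of rows, their law under $\Pr_s$ has density at most $4^{|J|}$ with respect to $\prod_{r\in J}\mu(\cdot\mid y^r)$. If $|J|\le k^{0.1}$, the density is $1+O(k^{-0.1})$.*

*(c) Every function $g$ satisfies $\sum_r\operatorname{Var}_s(E_s[g\mid X^r])\le2\operatorname{Var}_s g$.*

### 1.3 The speed of shuffling

We need two general facts. The first says that a few unusual rows, placed at random, hardly change the law of a population.

**Lemma 3** *Let $W$ be a random list of $a$ rows such that every sublist of $j$ positions has density at most $A^j$ with respect to $\mu^{\otimes j}$, where $A\ge1$. Put $W$ at a uniformly random ordered list of $a$ distinct positions, and fill the other positions with independent rows from $\mu$. Let $Z$ be the result and $\rho$ its density with respect to $\mu^{\otimes M}$. If $p$ is a positive integer with $2Ap^2a^2\le M$, then $\Pr(\rho(Z)>2)\le 2e\,2^{-p}$.*

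PROOF: We have $\rho(X)=E_I\rho_0(X^I)$, where $\rho_0$ is the density of $W$ and $I$ is the random list of positions. Expand $\int\rho^p\,d\mu^{\otimes M}$ using independent lists $I_1,\dots,I_p$.

Integrating out the rows used only by $I_p$ leaves at most a factor $A$ for each row shared with an earlier list. Repeat with $I_{p-1}$, and so on. Each of the $pa$ successively drawn positions is shared with an earlier list with conditional probability at most $2pa/M$. Hence
$$\int\rho^p\,d\mu^{\otimes M}\le(1+2Apa/M)^{pa}\le e.$$
Finally, $\rho\,1_{\rho>2}\le2^{1-p}\rho^p$. $\square$

Norms below are taken in $L^2(\mu^{\otimes M})$, and $\Pi$ denotes averaging over $B$-fibers.

**Lemma 4** *Let $\mathcal U$ be a symmetric, positive semidefinite Markov kernel that preserves $B$-fibers, and put $\mathcal E(g)=\langle g,(I-\mathcal U)g\rangle$. Suppose that, for some $A\ge1$ and $w\ge0$,*
$$\|g-\Pi g\|^2\le A\,\mathcal E(g)+E[wg^2]\quad\text{for all }g.$$
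*Then the mean total variation distance between $\mathcal U^t(X,\cdot)$ and the uniform law on the $B$-fiber of $X\sim\mu^{\otimes M}$ is at most $4\sqrt\delta$, where*
$$\delta=2(t+1)Ew+2^{M|B|}e^{-t/2A}.$$

PROOF: Work on one $B$-fiber with its uniform law, and kill the chain on $H=\{w>1/2\}$. A mean-zero $g$ vanishing on $H$ has $\mathcal E(g)\ge\|g\|^2/2A$. So all eigenvalues of the killed kernel, except possibly the largest one $\lambda$, lie in $[0,1-1/2A]$. Let $u\ge0$ be a unit eigenvector for $\lambda$.

The joint density of $(X_0,X_t)$ differs from $\lambda^tu\otimes u$ in $L^1$ by at most
$$\delta'=(t+1)\Pr(H)+2^{M|B|}e^{-t/2A}.$$
Hence $\lambda^t(Eu)^2\ge1-\delta'$. This gives $\lambda^t\ge1-\delta'$ and $\|u\otimes u-1\|_2^2\le2\delta'$. If $\delta'\le1$, the density is therefore within $4\sqrt{\delta'}$ of 1 in $L^1$. For $\delta'>1$ this bound is trivial. Average over the fibers, using Jensen's and Markov's inequalities. $\square$

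Let $d_B(t)$ be the mean distance of Lemma 4 for $t$ shuffles at independent uniform vertices of $B$.

**Theorem 1** *Let $X\sim\mu^{\otimes M}$.*

*(a) If $M\ge Q^K$, the populations reachable from $X$ by swaps in $B$ form an expected fraction at least $1-e^{-M^c}$ of its $B$-fiber.*

*(b) If in addition $\tau_B\le Q$, then $d_B(M^7)\le e^{-M^c}$.*

*(c) Conversely, if $M\ge2$ and $d_\Lambda(t)\le\frac18\min_x\mu(x)$, then $\tau_\Lambda\le4t$.*

Part (a) needs no mixing assumption. Since $\min\mu\ge\beta^N$, parts (b) and (c) give the equivalence stated in the introduction whenever $1/\beta$ is polynomial in $N$.

PROOF: We begin with (b). The shuffle at $i$ acts as an orthogonal projection $\mathcal U_i$. Let $\mathcal U$ be the average of these over $i\in B$, and put $m=\lceil M^{0.2}\rceil$.

*Step 1: reduction to $m$ rows.* We use the recursion of Carlen, Carvalho and Loss [5]; see also [3]. For a set $J$ of rows, let $\Pi_J$ average over the part of the $B$-fiber in which all other rows are unchanged. Let $v_k$ be the mean of $\|g-\Pi_Jg\|^2$ over the sets of size $k$.

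If the rows in $J$ are typical, with $\mathcal D=\mathcal C_B$, Lemma 2(c) gives
$$(1-2/k)\operatorname{Var}_sg\le\frac1k\sum_{r\in J}E_s\operatorname{Var}_s(g\mid X^r).$$
Otherwise we bound the variance by the second moment. Thus $v_k\le\frac{k}{k-2}v_{k-1}+E[w_kg^2]$, where $w_k$ is the fraction of atypical $k$-sets. The factors telescope, and
$$\|g-\Pi g\|^2=v_M\le M^2v_m+M^2E\Big[g^2\sum_{k>m}w_k\Big],\qquad Ew_k\le e^{-m^{0.1}}.\tag{1}$$

*Step 2: a path of swaps.* Put $\ell=\lceil\tau_B\log(2\beta^{-|B|})\rceil$. From any state, $\ell$ steps of the Gibbs sampler for $\mu(\cdot\mid y)$ lead to $x$ with probability at least $\mu(x\mid y)/2$. Put
$$F=\lceil5m\ell Q^2\rceil,\qquad a=m+\lceil2F/\beta\rceil\le mQ^{O(1)}.$$

Choose a random ordered list of $a$ distinct rows. Its first $m$ rows form $J$, and the others form the **pool**. Obtain $Y$ from $X$ by resampling according to $\Pi_J$. Then $v_m=\frac12E(g(X)-g(Y))^2$.

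Call the choice **successful** if the rows in $J$ are typical and the pool contains at least $F$ copies of every pattern on each $\bar N_i\cup\bar N_j$, for equal or adjacent $i,j\in B$. By Chernoff's bound, the choice is unsuccessful with probability at most $2e^{-m^{0.1}}$. On success, we proceed as follows.

1. Independently for each $r\in J$, join $X^r$ to $Y^r$ by an $\ell$-step Gibbs trajectory conditioned on its endpoints.
2. The total type of these flips lies in the kernel of $\Phi$. By Lemma 1(b), it is cancelled by at most $m\ell Q^2$ squares. Let each square be traversed by its own pool row with the required pattern.
3. We now have a sequence of at most $F$ flips of total type zero. Match them in pairs of opposite types. To a pair of types $\pm e_{i,\eta}$ assign a new pool row, which shows $\eta$ on $N_i$ and has at $i$ the value created by the earlier flip. Perform both flips as swaps with this row. The first swap changes it, and the second restores it.

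At most $F$ pool rows are needed, and all are restored. Padding with idle steps gives a path of swaps $X=Z_0,Z_1,\dots,Z_F=Y$. On an unsuccessful choice, set $Z_t=X$ for all $t$.

*Step 3: the law of $Z_t$.* We check the hypothesis of Lemma 3 for the $a$ listed rows of $Z_t$.

Suppose $j$ rows of $J$ are prescribed. By Lemma 2(b), at the cost of a factor $4^j$ we may treat their endpoints $X^r,Y^r$ as independent samples from $\mu(\cdot\mid y^r)$, independently over $r$. At the cost of a further factor $2^j$, their trajectories become stationary Gibbs trajectories. Such a trajectory visits a given $x$ with probability at most $(\ell+1)\mu(x)$.

A pool row always stays within two flips in $B$ of its initial value. The initial pool rows are independent of each other and of the trajectories. Each lies within two such flips of a given $x$ with probability at most $Q^{O(1)}\mu(x)$.

Adding the unsuccessful case, the hypothesis holds with $A=Q^{O(1)}$. We may take $p=m$. Let $\rho_t$ be the density of $Z_t$. The event $\mathcal A$ that the choice is successful and $\rho_t(Z_t)\le2$ for all $t$ then has probability at least $1-3e^{-m^{0.1}}$.

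*Step 4: comparison along the path*, as in [17]. Put $\Gamma(Z)=\sum_\sigma(g(\sigma Z)-g(Z))^2$. Here $\sigma$ specifies a vertex $i\in B$ and two rows, and acts as the swap if it is permitted and as the identity otherwise. Since $\|g\circ\sigma-g\|\le2\|g-\mathcal U_ig\|$, we have $E\Gamma(X)\le2M^2Q\,\mathcal E(g)$. By the Cauchy–Schwarz inequality,
$$v_m\le\frac F2\sum_{t<F}E[\Gamma(Z_t);\rho_t(Z_t)\le2]+E[g(X)^2+g(Y)^2;\mathcal A^c]\le M^3\mathcal E(g)+E[w'g^2],$$
where $Ew'=2\Pr(\mathcal A^c)$. Together with (1), this gives
$$\|g-\Pi g\|^2\le M^5\mathcal E(g)+E[wg^2],\qquad Ew\le e^{-M^{0.01}}.$$
Lemma 4 with $t=M^7$ proves (b).

For (a), let $\mathcal U$ instead average over the classes of populations connected by swaps in $B$. Use shortest paths in Step 2, with $\ell=|B|$. On success, $X$ and $Y$ lie in one class, so $v_m\le2\mathcal E(g)+E[w'g^2]$. Apply (1) and Lemma 4, noting that $\mathcal U^t=\mathcal U$.

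For (c), let $f$ have mean 0 and variance 1 under $\mu$, and put $g(X)=f(X^1)$. The projection $\mathcal U_i$ conditions on at least all other columns. Hence $\mathcal E(g)$ is at most the Dirichlet form of $f$ for the Gibbs sampler. By symmetry of the rows, $\|\Pi g\|^2\le1/M$. Also $f^2\le1/\min\mu$, so
$$\langle g,\mathcal U^tg\rangle\le\frac1M+\frac{2d_\Lambda(t)}{\min\mu}\le\frac34 .$$
Thus $t\mathcal E(g)\ge1/4$, which proves (c). $\square$

## 2 Consistency and the local learning rule

Let $\nu$ be any strictly positive law from which we receive independent observations. It may be the stationary law of inconsistent confidence numbers. It may also be a network on another graph, as in the adaptation problem of [12, Section 3]. Let $\mu_0$ be a network on $G$, for instance the uniform law, and put
$$\mu_s=\big((1-s)\mu_0+s\nu\big)^*,\qquad0\le s\le1.$$
The network to be learned is $\mu_1=\nu^*$.

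**Definition 2** *The **learning rule** starts with $M$ independent rows from $\mu_0$ and performs $n_*=\lceil M\log M\rceil$ rounds. In each round, a uniformly chosen row is overwritten by a new observation, and a **phase** of shuffles follows.*

Put $s_n=1-(1-1/M)^n$, and let $T_C(n)$ be the count of a clique $C$ in phase $n$. Shuffles conserve it. Therefore $e_n=T_C(n)-M\mu_{s_n}(\phi_C)$ satisfies $e_n=(1-1/M)e_{n-1}+\xi_n$, where the $\xi_n$ are martingale differences with range at most 2. With $u=M^{1/2+c/10}$, the Azuma–Hoeffding inequality gives
$$\Pr(|e_n|>u)\le2e^{-M^{c/5}/3}.\tag{2}$$

Call a vector $\mathbf t$ of clique counts **central** for $\mu$ if each entry is within $2u$ of $M\mu(\phi_C)$. Suppose $\mathbf t$ is central, and let $W\subseteq\Lambda$ satisfy $|W|,1/\beta\le M^{1/K}$. Then
$$\mu^{\otimes M}\big(T_C=\mathbf t_C\text{ for all cliques }C\text{ meeting }W\big)\ge e^{-M^{c/4}}.\tag{3}$$
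Indeed, apply Lemma 2(a) with $B=W$ and $\mathcal D$ the family of these cliques. By Hoeffding's inequality, with probability at least $1/2$ over $y$ the pair $(y,\mathbf t)$ is typical and $|z|_\infty\le3u$.

**Theorem 2** *Suppose $Q\ge2$ bounds $N$, $1/\beta(\mu_s)$ and $\tau_\Lambda(\mu_s)$ for all $s\in[0,1]$. Let $M\ge Q^K$, and let each phase consist of $M^7$ shuffles at uniform vertices.*

*With probability at least $1-e^{-M^{c/6}}$, all final confidence numbers are within $M^{-1/3}$ of the local characteristics $\nu^*(x_i\mid x_{N_i})$. Any fixed set of at most $M^{0.1}$ final rows is within $O(M^{-0.1})$ in total variation of independent samples from $\nu^*$.*

PROOF: Compare the rule with an ideal process in which each phase is replaced by a uniform draw from the current fiber.

In round $n$ of the ideal process, condition on the earlier counts, on the overwritten position $r$, and on its old and new values. The population is then uniform on the part of its new fiber in which row $r$ has the new value. Suppose the counts are central for $\mu_{s_n}$. By Lemma 2(b), this part has relative size at least $Q^{-N}/2$. By Theorem 1(b) and (3), a real phase started here ends within
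$$2Q^Ne^{M^{c/4}}e^{-M^c}$$
of the uniform law on the fiber. Sum this error over the rounds, and use (2) for the probability of noncentral counts. The real and ideal final populations are then within $\frac13e^{-M^{c/6}}$ in total variation.

Since $1-s_{n_*}\le1/M$, the final ideal counts are central for $\nu^*$, except with probability $\frac13e^{-M^{c/6}}$. Lemma 2(b) gives the assertion about rows. Under $(\nu^*)^{\otimes M}$, all pattern frequencies on the sets $\bar N_i$ are accurate to $M^{-0.4}$, except with probability $Q^{O(1)}e^{-2M^{0.2}}$. By (3), conditioning on central counts increases this probability by at most a factor $e^{M^{c/4}}$. Taking ratios of frequencies proves the assertion about confidence numbers. $\square$

The hypothesis can sometimes be read off the given tables.

**Proposition 1** *For each bound on the degrees there is an $\varepsilon>0$ with the following property. Let $\nu$ be the stationary law of the uniform random-scan sampler with arbitrary confidence numbers in $[\frac12-\varepsilon,\frac12+\varepsilon]$, and let $\mu_0$ be uniform. Then all $\mu_s$ have $\beta$ bounded below and satisfy Dobrushin's condition, uniformly in $s$ and $N$.*

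PROOF: Put $\chi_C=\prod_{i\in C}(2x_i-1)$. Stationarity gives $|\nu(\chi_C)|\le2\varepsilon$ for nonempty $C$. Hence $|\mu_s(\chi_C)|\le2\varepsilon$ for cliques.

Write $\mu_s\propto\exp\sum\vartheta_C\chi_C$, with the sum over cliques. For any set $C$ and $i\in C$,
$$\mu_s(\chi_C)=\mu_s\Big(\chi_{C\setminus i}\tanh\sum_{C'\ni i}\vartheta_{C'}\chi_{C'\setminus i}\Big).$$
This first gives $\mu_s(\chi_C)=O(|\vartheta|_\infty)$ for all nonempty $C$. Inserting that bound gives $\mu_s(\chi_C)=\vartheta_C+O(|\vartheta|_\infty^2)$ for cliques. The constants depend only on the degree bound.

Since $\vartheta$ is continuous in $s$ and starts at zero, $|\vartheta|_\infty\le4\varepsilon$ throughout if $\varepsilon$ is small. $\square$

Dobrushin's condition implies $\tau_\Lambda=O(N)$ and, on a lattice, the mixing condition of the next section.

## 3 Lattice networks

Let $\Lambda\subset\mathbb Z^d$ with $N\ge3$. Distances are taken in the maximum norm, and adjacent vertices are at distance 1.

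**Definition 3** *Fix $\beta_0,K_0,\gamma>0$. A network is **strongly mixing** if $\beta\ge\beta_0$ and the following holds. For all $A'\subseteq A\subseteq\Lambda$ and all configurations $y,y'$ off $A$, the laws of $x_{A'}$ given $y$ and given $y'$ differ in total variation by at most*
$$K_0|A'|\sum_{j:\,y_j\ne y_j'}e^{-\gamma\operatorname{dist}(j,A')}.$$

This includes the ferromagnetic nearest-neighbor Ising model at every temperature above the critical one [8]. Constants in this section may depend on $d,\beta_0,K_0,\gamma$.

Put $b=\lceil\log^2M\rceil$ and $L=b^{d+2}$. A **block** is a nonempty intersection of $\Lambda$ with a lattice cube of side $L$. A **block update** chooses a cube meeting $\Lambda$ uniformly at random, and performs $M^7$ shuffles at uniform vertices of its block.

**Theorem 3** *There is a constant $K_1$ such that the following holds for $M\ge K_1(\log N)^{K_1}$.*

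*(a) Let $\mu$ be strongly mixing and $X\sim\mu^{\otimes M}$. After $NM$ block updates, the mean total variation distance from the uniform law on the fiber of $X$ is at most $e^{-M^{1/K_1}}$.*

*(b) Suppose that every $\mu_s$ is strongly mixing, and let each phase of the learning rule consist of $NM$ block updates. With probability at least $1-e^{-M^{1/K_1}}$, all final confidence numbers are within $M^{-1/3}$ of the local characteristics of $\nu^*$. The rule uses $\lceil M\log M\rceil$ observations and at most $NM^{10}$ shuffles.*

### 3.1 Decay of influence under conservation laws

We use two consequences of strong mixing.

First, $\tau_B=O(|B|)$. This is standard: heat-bath updates on cubes of a large fixed side contract Hamming distance [10], contraction bounds the spectral gap [15, Theorem 13.1], and such updates compare with single-site updates because $\beta\ge\beta_0$. Thus Theorem 1(b) applies to every block.

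Second, the matrix $\Sigma$ of Section 1.2, formed for any vertex set $A$ and any $\mathcal D\subseteq\mathcal C_A$, satisfies
$$|(\Sigma^{-1})_{CC'}|=O\big(e^{-\kappa\operatorname{dist}(C,C')}\big)\tag{4}$$
for a constant $\kappa>0$.

To see this, split $A$ into $2^d$ independent sets. Given all spins outside one of them, $\xi\cdot\phi$ is a sum of independent single-spin terms. Extending $\xi$ by zero to $\mathcal C_A$ and using Lemma 1(a), we get
$$\xi^T\Sigma\xi\ge2^{-d-1}\beta\sum_{i\in A,\,\eta}(\xi\cdot\Phi e_{i,\eta})^2\ge2^{-d-1}\beta^3|\xi|^2.$$
The entries of $\Sigma$ decay exponentially by strong mixing. Following Combes and Thomas [6], conjugate $\Sigma$ by the diagonal matrix with entries $e^{\kappa\operatorname{dist}(C,C')}$, for a fixed $C'$. By Schur's test, this changes $\Sigma$ by $O(\kappa)$ in norm. For small $\kappa$ the inverse stays bounded, which proves (4).

For a block $B$ and a nonempty $A\subseteq B$, let $\mathcal D_A$ consist of the members of $\mathcal C_B$ that meet $A$. Then $\mathcal D_A\subseteq\mathcal C_A$. Call a population **regular** for $B$ if it is strictly typical for every pair $(A,\mathcal D_A)$. Call $X$ **good** for $B$ and $\mu$ if both of the following hold:

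- A uniform element of its $B$-fiber is regular with probability at least $1-1/M$.
- The update of $B$ started at $X$ ends within $e^{-M^c/2}$ of the uniform law on that $B$-fiber.

Goodness depends only on the columns within distance 1 of $B$. There are at most $2^{L^d}$ sets $A$, so Hoeffding's inequality, Theorem 1(b) and Markov's inequality give
$$\mu^{\otimes M}(X\text{ is not good for }B)\le2e^{-M^c/2}.\tag{5}$$

The **rim** of $B$ consists of the vertices within distance 2 of both $B$ and $\Lambda\setminus B$. It contains the outside neighbors of $B$. It also contains every member of $\mathcal C_B$ that is not a clique, since such a set has a vertex outside $B$ and diameter at most 2.

**Lemma 5** *Let $X,X'$ be good for $B$ and $\mu$, with equal counts on the cliques meeting $B$. Let $\Delta$ be the set of rim vertices at which their columns differ. Uniform elements of the two $B$-fibers can be coupled so that the expected number of differing columns in $B$ is at most $(3b)^d|\Delta|$.*

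PROOF: The two $B$-fibers prescribe the same count for every $C\in\mathcal C_B$ disjoint from $\Delta$. If $\Delta$ is empty, the laws on $B$ therefore coincide.

Otherwise, let $A$ be the set of vertices of $B$ within distance $b$ of $\Delta$. Let $q,q'$ be the two laws of the array $v$ of columns in $B\setminus A$. It suffices to show that they differ by $O(M^{-0.1})$ in total variation. The expected number of differing columns is then at most $(2b+1)^d|\Delta|+O(L^dM^{-0.1})$.

Call an error *negligible* if it is smaller than every power of $1/M$. With $S$ the count vector of $\mathcal D_A$ and $s$ its value in $X$,
$$q(v)\propto\prod_r\mu(v^r\mid X^r_{\Lambda\setminus B})\cdot\iota(v)\cdot\Pr(S=s\mid v,X_{\Lambda\setminus B}).\tag{6}$$
Here $\iota$ is the indicator that the counts on $\mathcal C_B\setminus\mathcal D_A$ are correct. These sets are disjoint from $\Delta$, so $\iota$ is the same for $X$ and $X'$.

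Consider the first factor. By Bayes' formula, changing one spin $j\in\Delta\setminus B$ multiplies $\mu(v^r\mid\cdot)$ by the ratio of the odds of $x_j$ with and without knowledge of $v^r$. Strong mixing in $A\cup\{j\}$ makes this ratio 1 up to a negligible error. So the first factors for $X$ and $X'$ have ratio 1 up to a negligible error.

For the last factor, regard each deviation as a function of $(v,X)$. Strong mixing gives three cases.

- If its sets are at distance at least $b/4$ from $\Delta$, it changes negligibly when $X$ is replaced by $X'$.
- If its sets lie within $3b/4$ of $\Delta$, it depends negligibly on $v$.
- Otherwise it is a covariance deviation for two sets at distance at least $b/2-4$, and is itself negligible.

Let $V$ and $V'$ be the sets of $v$ that are strictly typical together with $X$ and $X'$, respectively. By goodness, $q(V),q'(V')\ge1-1/M$. The three cases show that each $v\in V\cup V'$ is typical with both $X$ and $X'$. For example, if $v\in V$, each deviation of $(v,X')$ is negligibly different from that of $(v,X)$ or from that of $(v',X')$, for any $v'\in V'$.

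Lemma 2(a) now applies to both last factors, with the same $\Sigma$. Their exponents differ by
$$(z'-z)^T\Sigma^{-1}(z'+z)/2M.$$
The vector $z'-z$ is negligible at distance $b/4$ or more from $\Delta$. By (4), only coordinates within $3b/4$ of $\Delta$ contribute more than a negligible amount, and these depend negligibly on $v$.

Thus $q'(v)=\lambda(1+O(M^{-0.1}))q(v)$ on $V\cup V'$, with $\lambda$ independent of $v$. Both laws give this set mass at least $1-1/M$, so $\lambda=1+O(M^{-0.1})$. $\square$

### 3.2 Coupling and learning

Put $R=M^{1/(2dK)}$. By taking $K_1$ large, we may assume that $M$ is large and $N\le e^{R^{1/4}}$. Call a quantity **tiny** if it is at most $(NM)^{O(1)}e^{-\sqrt R}$. The bounds in (2) and (5) are tiny.

Couple two chains of block updates by choosing the same cubes. Whenever Lemma 5 applies, use its coupling, up to the error $2e^{-M^c/2}$ allowed by goodness. Otherwise update independently.

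**Lemma 6** *Suppose that, at every time and for every block, $X'_t$ is not good for $\mu$ with probability at most $e^{-M^c/4}$. Let $\sigma$ be the first time at which $X_t$ is not good for some block. Fix a vertex $o$ and an event $\mathcal A$, determined at time 0, on which the counts agree for all cliques meeting the ball of radius $R$ about $o$. Then*
$$\Pr(\mathcal A,\ t\le\sigma,\ \text{the columns at }o\text{ differ at time }t)$$
*is tiny for $t\ge NM$. If the populations initially agree on that ball on $\mathcal A$, it is tiny for all $t$.*

PROOF: We use the counting argument of [10] with weights. Let $h_t$ be the sum of $e^{-\operatorname{dist}(j,o)/L^2}$ over the differing columns $j$. The weights vary by at most a factor 2 on a block together with its rim.

Each vertex belongs to $L^d$ cubes and to the rims of $O(L^{d-1})$ cubes. At most $NL^d$ cubes meet $\Lambda$. An update removes the old disagreements in its block. By Lemma 5, the expected weight it creates is at most $O(b^d/L)\le1/2$ times the expected weight removed.

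There are three additional errors. A block not contained in the ball creates weight at most $Ne^{-(R-L)/L^2}$. A population $X'_t$ that is not good contributes at most $Ne^{-M^c/4}$ on average. Imperfect uniformity contributes at most $2Ne^{-M^c/2}$. Hence
$$E[h_{t+1};\mathcal A,t+1\le\sigma]\le\Big(1-\frac1{2N}\Big)E[h_t;\mathcal A,t\le\sigma]+\text{tiny}.$$
Iterating multiplies the additive error by at most $2N$. Always $h_0\le N$, and $h_0$ is tiny if the populations agree on the ball. $\square$

PROOF OF THEOREM 3: For (a), take $X'_0$ uniform on the fiber of $X_0$. Both chains are stationary. By (5) and a union bound, $\Pr(\sigma\le NM)$ is tiny. Apply Lemma 6 at every vertex. The chains agree at time $NM$ except with tiny probability, and given $X_0$ the second chain is still uniform on the fiber.

For (b), we first compare consecutive networks. The parameters of $\mu_s$ satisfy $\dot\theta=\Sigma^{-1}(\nu(\phi)-\mu_0(\phi))$, where $\Sigma$ is the covariance matrix of the clique functions under $\mu_s$. By (4), $|\dot\theta|_\infty=O(1)$. Strong mixing then gives, for every $A\subseteq\Lambda$,
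$$\frac d{ds}\log\mu_s(x_A)=\sum_C\dot\theta_C\big(\mu_s(\phi_C\mid x_A)-\mu_s(\phi_C)\big)=O(|A|).\tag{7}$$
Since $s_n-s_{n-1}\le1/M$, the laws of the columns in $A$ under $\mu_{s_n}^{\otimes M}$ and $\mu_{s_{n-1}}^{\otimes M}$ have ratio $e^{O(|A|)}$.

Say that the run **fails** in phase $n$ if its counts are not central for $\mu_{s_n}$, or if at some time it is not good for $\mu_{s_n}$ and some block. Noncentral counts have tiny probability by (2). Fix a phase $n$, a time $t$ in it, and a block $B$. We bound the probability that the first failure is a loss of goodness at $(n,t,B)$. Choose $o\in B$, and let $W$ be the ball of radius $3R$ about $o$.

Suppose $n\ge2$. At the start of phase $n-1$, draw a reference population $X'$ from $\mu_{s_{n-1}}^{\otimes M}$, conditioned to share with the actual population the counts of all cliques meeting $W$. If the actual counts are not central, omit the conditioning. By (3), $X'$ has density at most $e^{M^{c/4}}$ with respect to $\mu_{s_{n-1}}^{\otimes M}$. Block updates preserve this bound.

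By (5), Lemma 6 applies in phase $n-1$ at every vertex within $2R$ of $o$. So, except for an earlier failure or an event of tiny probability, the two populations agree on the ball of radius $2R$ at the end of that phase. For $n=1$, we obtain the same agreement and density bound by letting $X'$ be the initial population.

At the next overwrite, put the same observation into the same row of $X'$, but only on $W$. This preserves the agreement and multiplies the density bound by at most $\beta_0^{-|W|}$. By (5) and (7), at any time in phase $n$ and for any block, $X'$ is not good for $\mu_{s_n}$ with probability at most
$$e^{M^{c/4}}\,\beta_0^{-|W|}\,e^{O(L^d)}\cdot2e^{-M^c/2}\le e^{-M^c/4}.$$
The second assertion of Lemma 6 therefore applies in phase $n$. Except with tiny probability, if no earlier failure has occurred, the populations agree at time $t$ within distance 1 of $B$, and $X'$ is good for $B$. Thus a first failure at $(n,t,B)$ has tiny probability.

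This bound used a fresh reference and only two phases, so its constants do not depend on $n$. A union bound shows that the probability of any failure is tiny.

Finally, for each vertex $i$, introduce a reference around $i$ in the same way at the start of the last phase. At the end, the two populations agree on $\bar N_i$ except with tiny probability. Hoeffding's inequality and the density bound show that the reference frequencies there are within $M^{-0.4}$ of $\mu_{s_{n_*}}$, except with tiny probability. By (7), these probabilities are within $O(1/M)$ of those of $\nu^*$. Take ratios and a union bound over $i$. $\square$

## 4 Conclusions

Under the stated positivity and mixing conditions, confidence numbers can be corrected by a rule that only compares and exchanges neighboring values in stored configurations. Its limit, up to the stated error, is the network closest to the observations in relative entropy. On strongly mixing lattices, polylogarithmically many stored configurations suffice to correct all $N$ tables simultaneously. When the data come from such a network, the same updates produce an almost independent copy with identical clique counts, as needed for a conditional test of consistency.

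The exponents are large, and we have not tried to optimize them. The learning theorems assume mixing along the whole path $\mu_s$, and they concern the gradual rule of Definition 2. We neither use nor claim convergence of the original CCA from an arbitrary start. We do not know whether polylogarithmic populations suffice on expanders.

## APPENDIX

PROOF OF LEMMA 2: Extend vectors indexed by $\mathcal D$ by zero to $\mathcal C_B$. Conditioning on all spins except $x_i$ gives $\xi^T\Sigma\xi\ge\frac\beta2(\xi\cdot\Phi e_{i,\eta})^2$. With Lemma 1(a), this proves the lower eigenvalue bound. The upper bound is immediate.

*Tilting.* Put
$$\mathcal L(\lambda)=\sum_r\log E[e^{\lambda\cdot\phi}\mid y^r]-\lambda\cdot s.$$
On the ball $|\lambda|\le k^{-0.39}$, its Hessian is $k\Sigma+O(Q^{O(1)}k^{0.61})$. Hence
$$\mathcal L(\lambda)=-\lambda\cdot z+\tfrac k2\lambda^T\Sigma\lambda+O(Q^{O(1)}k^{-0.17}).$$
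This is positive on the boundary sphere. So $\mathcal L$ has an interior minimum, with value $-z^T\Sigma^{-1}z/2k+O(k^{-0.1})$.

At the minimizer, let $\tilde\mu_r\propto e^{\lambda\cdot\phi}\mu(\cdot\mid y^r)$. These laws have densities $1+O(Q^{O(1)}k^{-0.39})$ with respect to the original ones. Their product $\tilde\mu$ gives $S$ the mean $s$ and has the same conditional law given $S=s$. Moreover,
$$\Pr(S=s\mid y)=e^{\mathcal L(\lambda)}\tilde\mu(S=s).$$

*Fourier inversion.* Put $\bar\phi_r=\phi-\tilde\mu_r(\phi)$, $\hat f_r(\xi)=\tilde\mu_r(f_re^{\mathrm i\xi\cdot\bar\phi_r})$ and $\psi_r(\xi)=\tilde\mu_r(e^{\mathrm i\xi\cdot\bar\phi_r})$. Then
$$\tilde\mu\Big(1_{S=s}\prod_{r\in J}f_r\Big)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\prod_{r\in J}\hat f_r\prod_{r\notin J}\psi_r\,d\xi.\tag{8}$$
On the cube $|\xi|_\infty\le k^{-0.4}$, Taylor's formula gives
$$\prod_r\psi_r=(1+O(k^{-0.1}))\,e^{-k\xi^T\Sigma\xi/2}.$$

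For any $\xi$ in the domain of (8), Lemma 1(a) supplies a type for which $\xi\cdot\Phi e_{i,\eta}$ is at distance at least $\beta|\xi|_\infty$ from $2\pi\mathbb Z$. Let $\zeta$ be the pattern with $\eta$ on $N_i$ and $x_i=0$. Pair each configuration showing $\zeta$ with its flip at $i$. Both have $\tilde\mu_r$-mass at least $\beta/2$ times the original mass of the first, which gives
$$|\psi_r(\xi)|\le\exp\big(-\tfrac1{10}\beta^3\mu(\zeta\mid y^r)|\xi|_\infty^2\big).$$
By typicality, outside the small cube the product of all but at most $k^{0.1}$ of the $|\psi_r|$ is at most $e^{-k^{0.19}}$. The Gaussian main term is at least $e^{-k^{0.01}}$. Taking $J=\emptyset$ in (8) proves (a).

For (b), take each $f_r$ to be the indicator of a configuration $x^r$. On the small cube,
$$\hat f_r/\psi_r=\tilde\mu_r(x^r)\big(1+O(Q^{O(1)}k^{-0.4})\big).$$
This proves the claim for $|J|\le k^{0.1}$. For larger $J$, the density is at most $2^{|J|}/\tilde\mu(S=s)\le4^{|J|}$.

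For (c), take arbitrary real functions $f_r$ and put
$$h_r=f_r-\tilde\mu_r(f_r)-\alpha\cdot\bar\phi_r.$$
Choose the common vector $\alpha$ to minimize $V=\sum_r\tilde\mu_r(h_r^2)$. Then $\sum_r\tilde\mu_r(h_r\bar\phi_r)=0$, and $\sum f_r-\sum h_r$ is constant on $\{S=s\}$. By (b),
$$V\le1.1\sum_r\operatorname{Var}_sf_r,\qquad\sum_rE_sh_r^2\le1.1V.$$

On the small cube,
$$\hat h_r/\psi_r=\mathrm i\xi\cdot\tilde\mu_r(h_r\bar\phi_r)+O\big(Q^{O(1)}k^{-0.8}\tilde\mu_r(h_r^2)^{1/2}\big).$$
The linear terms sum to zero. Therefore
$$\Big|\sum_{r\ne r'}\frac{\hat h_r\hat h_{r'}}{\psi_r\psi_{r'}}\Big|\le\Big|\sum_r\frac{\hat h_r}{\psi_r}\Big|^2+\sum_r\Big|\frac{\hat h_r}{\psi_r}\Big|^2\le Q^{O(1)}k^{-0.6}V.$$
Outside the cube, the corresponding sum of integrands in (8) is at most $kVe^{-k^{0.19}}$. Hence $|\sum_{r\ne r'}E_sh_rh_{r'}|\le0.1V$, and
$$\operatorname{Var}_s\sum_rf_r\le2\sum_r\operatorname{Var}_sf_r.$$
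Now take $f_r=E_s[g\mid X^r]$. Since $\sum_r\operatorname{Var}_sf_r=\operatorname{Cov}_s(g,\sum_rf_r)$, the Cauchy–Schwarz inequality proves (c). $\square$
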